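# Fading as a Sensor: A Data-Rate Theorem for Vehicular Networked Systems with Two-Mode Directional Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vehicular networked system (VNS), the law of the radio link depends on the state of the controlled vehicle. The fading pattern therefore carries information about that state. This paper determines the least transmission frequency at which a self-triggered scheme can keep such a system bounded in probability. The vehicle is linear and stabilizable, of any dimension, and its position responds to the control in one step. The link is a finite-state bursty channel with nonzero capacity, output feedback and a known burst state. It has one propagation mode inside a convex conical beam and another outside. The threshold is given by two single-letter inequalities in which the vehicle's position acts as a second channel input. Consequently, a vehicle can be stabilizable although its instability exceeds the Shannon capacity of the link in both modes, and reducing the antenna's coverage can reduce the required frequency. A local version is proved for nonlinear vehicles whose set-point lies on a sharp beam edge. It is exact when the unstable modes are observable from the position.

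## I. Introduction

### A. Background and Motivation

Vehicles that coordinate by radio change their own channel as they move. A follower that drifts out of its leader's antenna beam meets a deep fade, and the lost packets let it drift further. Hu and Lemmon [1] argued that this coupling rules out a separate design of communication and control. They gave a self-triggered rule that transmits more often where the channel is poor, together with sufficient conditions for stochastic stability.

The question behind that work is how little communication such a system needs. Classical data-rate theorems do not answer it, because they assume that the plant influences the receiver only through the encoder. In a VNS a lost packet is also evidence about the vehicle's position. A controller can make this evidence as informative as possible by steering the vehicle to the edge of the beam. This paper computes exactly what that is worth for two-mode channels.

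### B. Related Work and Contributions

For channels whose law does not depend on the plant, stabilization is governed by a comparison of capacity with the logarithms of the unstable eigenvalues. This is known for noisy channels [2], [3], for random rates [4], [5], and for channels with memory [6]. Prescribed moments require stronger conditions [7], and local nonlinear problems reduce to the linearization [8]. For state-dependent fading, [1], [9] give sufficient conditions that treat the dependence as an impairment. In [10] it is driven by a separate Markov decision process.

The closest work on sensing is that of Li et al. [11], [12]. They consider a prescribed observation law with no encoder and show that its directed information rate must reach the expansion rate. Their mean-square sufficiency results assume regularity of the posterior, such as a bounded condition number of its covariance. Here the information rate is optimized in single-letter form, jointly with an encoder, and nothing is assumed about the posterior.

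Several ingredients are borrowed. Querying a posterior quantile is posterior matching [13], [14], applied to scalar plants in [15]. Steering an output to where it is informative appears in [16]. The rate inequalities have the form of those for a multiple-access channel with a common message [17], with channel memory treated as in [18]. The confirmation phase follows [19], and zooming follows [20]. The Gaussian comparison is suggested by the signal-to-noise ratio limit of [21].

Under the assumptions of Section IV, the contributions are as follows.

- The least transmission frequency for boundedness in probability is determined (Theorems 5.1 and 5.2, Corollary 5.3). Repeated, complex and unobservable eigenvalues are allowed.
- Noisy comparisons with the beam edge are shown to waste a vanishing fraction of their information, although the geometry and dynamics restrict their directions (Proposition 5.6). A superposition code adds the full rate of the encoder (Proposition 5.7).
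- A local threshold is obtained for nonlinear vehicles at a sharp edge (Theorem 5.4).

Sections II–IV give the model, the problem and the assumptions. Section V states the results, Section VI gives examples, and Section VII concludes. Proofs are in the Appendix.

**Notations.** Logarithms are binary. The symbols $\mathsf H$, $\mathsf I$ and $\mathsf D$ denote entropy, mutual information and relative entropy, and $h_2$ is the binary entropy. Write $y^t=(y_0,\dots,y_{t-1})$ and $a^+=\max(a,0)$. Transposition is $\top$, the norm $|\cdot|$ is Euclidean, and $\lfloor\cdot\rfloor$ acts coordinatewise. The constant $K$ may change from line to line.

## II. System Description

### A. Vehicular Dynamics

The tracking error $x_t\in\mathbb R^n$ satisfies
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |x_0|\le\bar x,\quad |w_t|\le\bar w, \tag{1}$$
with known bounds $\bar x>0$ and $\bar w\ge0$. The disturbance may depend on the past. The link is affected by the position $Cx_t\in\mathbb R^m$.

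### B. State-dependent Bursty Fading Channel

The channel has a burst state $s_t$, an input $a_t$ and an output $y_t\in\mathcal Y$, all in finite sets. In each slot a propagation mode $\theta_t\in\{0,1\}$ is drawn with
$$\Pr\{\theta_t=1\mid\text{past}\}=\varphi(s_t,Cx_t). \tag{2}$$
Neither end observes $\theta_t$ directly. If the slot is used, then
$$y_t\sim W(\cdot\mid s_t,\theta_t,a_t),\qquad s_{t+1}=\psi(s_t,y_t). \tag{3}$$
Otherwise $y_t$ is an idle symbol and $s_{t+1}=s_t$. Thus the burst process is indexed by transmissions, its transitions depend on the vehicle, and it can be followed from the outputs and the known $s_0$.

### C. Self-triggered Communication and Remote Control

As in [1], outputs are acknowledged without noise. The two ends also share a source of randomness $\omega$. A *scheme* consists of three measurable rules:

- the transmission indicator $\delta_t\in\{0,1\}$ is a function of $(\omega,y^t)$;
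- the input $a_t$ is a function of $(\omega,y^t,x_0,\dots,x_t)$;
- the control $u_t$ is a function of $(\omega,y^{t+1})$.

This covers every triggering rule under which both ends can compute the next transmission time.

## III. Problem Formulation

**Definition 3.1.** A scheme has *frequency at most $\nu$* if $\limsup_T T^{-1}\sum_{t<T}\mathbb E\delta_t\le\nu$. It makes the system *bounded in probability* if $\sup_t\Pr\{|x_t|>R\}\to0$ as $R\to\infty$. Both properties are required for every admissible initial state and disturbance.

The goal is to find the infimum of the frequencies compatible with boundedness in probability.

Let $H=\sum_i(\log|\lambda_i|)^+$, summed over the eigenvalues of $A$ with multiplicity. Let $H_0$ be the same sum for $A$ restricted to the unobservable subspace of $(A,C)$.

Let $\mathcal P$ be the polytope of laws $p(s,\theta,a)$ under which $\psi(s,y)$ has the same law as $s$, where $y\sim W(\cdot|s,\theta,a)$. Define
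$$I(p)=\mathsf I(\theta,a;y\mid s),\qquad I_0(p)=\mathsf I(a;y\mid s,\theta). \tag{4}$$
Both are continuous and concave in $p$. Their maxima over $\mathcal P$ are denoted $I^*$ and $I_0^*$. The number $I_0^*$ is the information rate of the link when the mode is known and freely chosen, while $I^*$ counts the mode as an input. Clearly $I_0^*\le I^*\le I_0^*+1$.

## IV. Assumptions

**Assumption 4.1.** The pair $(A,B)$ is stabilizable, and $CB$ has full row rank.

**Assumption 4.2.** There are a number $\sigma\ge0$ and a closed convex cone $\Omega\subset\mathbb R^m$, with nonempty interior and containing no line, with the following property. For every $\epsilon>0$ there is $K_\epsilon$ such that
$$|\varphi(s,\chi)-\mathbf 1_\Omega(\chi)|\le\epsilon\quad\text{whenever}\quad \operatorname{dist}(\chi,\partial\Omega)>K_\epsilon\sigma .$$

The cone $\Omega$ is the beam. A half-plane beam has $m=1$, a planar sector has $m=2$, and a circular beam has $m=3$. The number $\sigma$ accounts for a soft edge and for any offset between the apex and the set-point. The edge is *sharp* if $\sigma=0$. Path loss is taken to be compensated in this model.

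**Assumption 4.3.** There is a deep-fade state $s^\dagger$ that is entered in one transmission with positive probability from every $(s,\theta,a)$. Every burst state can be reached from $s^\dagger$. For some $(s,\theta)$, the law $W(\cdot|s,\theta,a)$ depends on $a$.

## V. Main Results

### A. Self-triggering at the Least Frequency

**Theorem 5.1.** *Let Assumptions 4.1–4.3 hold and let $0<\nu\le1$. Suppose that some $p\in\mathcal P$ satisfies*
$$H<\nu I(p),\qquad H_0<\nu I_0(p). \tag{5}$$
*Then there are $\eta>0$, $\rho\in(0,1)$ and $K$ such that, for all $\bar x$ and $\bar w$, some scheme of frequency $\nu$ achieves*
$$\mathbb E\,(|x_t|+|u_t|)^\eta\le K(\rho^t\bar x+\bar w+\sigma)^\eta\qquad\text{for all }t. \tag{6}$$
*In particular, the system is bounded in probability. If $\bar w=\sigma=0$, then $x_t\to0$ exponentially fast almost surely.*

**Theorem 5.2.** *Let $A$, $B$, $C$, $\varphi$ and $W$ be arbitrary, and let $w=0$. If a scheme of frequency at most $\nu$ makes the system bounded in probability, then some $p\in\mathcal P$ satisfies $H\le\nu I(p)$ and $H_0\le\nu I_0(p)$.*

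**Corollary 5.3.** *Let Assumptions 4.1–4.3 hold and, with $0/0=0$, put*
$$\nu^*=\inf_{p\in\mathcal P}\max\Big\{\frac{H}{I(p)},\frac{H_0}{I_0(p)}\Big\}. \tag{7}$$
*Boundedness in probability is achievable at every frequency in $(\nu^*,1]$ and at no frequency below $\nu^*$. If $H_0=0$, then $\nu^*=H/I^*$.*

*Proofs:* See the Appendix.

*Remark.* For a given $C$, the threshold does not depend on the shape or width of the beam. If the mode does not depend on the vehicle, Theorem 5.2 with $C=0$ gives $\nu\ge H/I_0^*$. State dependence is therefore strictly helpful whenever $H>0=H_0$ and $I^*>I_0^*$, provided $H<I^*$. The scheme in Theorem 5.1 uses independent random transmission times. Its gain comes from the motion of the vehicle.

Next consider a nonlinear vehicle with a sharp edge through its set-point:
$$x_{t+1}=f(x_t,u_t),\qquad\theta_t=\mathbf 1_\Omega(g(x_t)). \tag{8}$$
Here $f$ and $g$ vanish at the origin and are $C^2$ near it, with Jacobians $(A,B)$ and $C$. The cone $\Omega$ is as in Assumption 4.2. To allow for path loss, $W$ may be replaced by a kernel $W_x$ that tends to $W$ as $x\to0$.

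**Theorem 5.4.** *Let Assumptions 4.1 and 4.3 hold for (8), and let $0<\nu\le1$.*

*(i) Suppose (5) holds. For every sufficiently small $\bar x$, some scheme of frequency $\nu$ achieves, for all $|x_0|\le\bar x$,*
$$\Pr\{|x_t|+|u_t|\le\bar x^{2/3}\rho^{t/2}\text{ for all }t\}\ge1-K\bar x^{\eta/3}.$$

*(ii) Suppose $H>\nu I^*$. There is a neighborhood $\mathcal O$ of $(0,0)$ such that, for every scheme and almost every $x_0$,*
$$\Pr\Big\{(x_t,u_t)\in\mathcal O\text{ for all }t,\ \ \limsup_T\tfrac1T\textstyle\sum_{t<T}\delta_t\le\nu\Big\}=0 .$$

*Thus the local threshold is $H/I^*$ when $H_0=0$.*

*Proof:* See the Appendix.

### B. Design of the Encoder and Decoder

Assume the hypotheses of Theorem 5.1. Draw the $\delta_t$ independently with mean $\nu$ and regard idleness as a channel output. This multiplies $I$ and $I_0$ by $\nu$, and it preserves $\mathcal P$ and the assumptions. So take $\nu=1$.

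Fill in undefined conditional laws of $p$ arbitrarily, and put
$$q(s)=p(\theta=1|s),\qquad W_\theta(y|s)=\sum_ap(a|s,\theta)W(y|s,\theta,a),\qquad \bar W=(1-q)W_0+qW_1 .$$
If $W_0(\cdot|s)=W_1(\cdot|s)$, replace $q(s)$ by whichever of $0$ and $1$ gives the larger $I_0$. This changes neither $\bar W$ nor $J:=I(p)-I_0(p)=\mathsf I(\theta;y|s)$. Hence (5) still holds, and
$$\text{for every } s,\quad q(s)\in\{0,1\}\ \text{ or }\ W_0(\cdot|s)\ne W_1(\cdot|s). \tag{9}$$

Let $E$ be the spectral subspace of $A$ for $|\lambda|\ge1$. If $E=\{0\}$, zero control suffices, so assume otherwise. Choose coordinates $\xi=(\xi',\xi'')$ on $E$, with $\xi'\in\mathbb R^d$, in which the unobservable part is $\{\xi'=0\}$. For $\gamma>0$, the matrix $F=2^{2\gamma}A|_E$ is block triangular, and all its eigenvalues have modulus above one. Call its diagonal blocks $F_1$, acting on $\xi'$, and $F_0$. Put $h=\log|\det F_1|$ and $h_0=\log|\det F_0|$. By (5), $\gamma$ can be fixed so small that
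$$h_0+(h-J)^+<I_0(p). \tag{10}$$

A closed convex set with interior is the intersection of its tangent half-spaces, those that support it at a point where the supporting hyperplane is unique [22, Thm. 18.8]. Since $\Omega$ contains no line, it has boundary points $b_1,\dots,b_m$ whose tangent half-spaces $\{\mathbf n_j\chi\ge0\}$ have linearly independent unit normals $\mathbf n_j$. Put $c_j=\mathbf n_jC$. On $E$ these rows depend only on $\xi'$, and together they make $F_1$ observable. The first step is to decide which edge to visit in each slot.

**Lemma 5.5.** *Let $d\ge1$. There are indices $j(t)$, positive multiples $\ell_t$ of $c_{j(t)}F_1^t$, and a matrix $P_0\succ0$ such that the recursion $P_{t+1}^{-1}=P_t^{-1}+\ell_t^\top\ell_t$ satisfies*
$$1+\ell_tP_t\ell_t^\top=2^{2h},\qquad \|F_1^TP_T(F_1^T)^\top\|\le2^{O(\sqrt T)}. \tag{11}$$

The *ideal search* of length $T$ is the following experiment. Let $\xi$ be uniform on a fixed cube $\mathcal Q\subset E$ centered at $0$, and let $M=(M',M'')=\lfloor F^T\xi\rfloor$. For each possible value $k$ of $M$, draw independent codebook letters $a_t(k,s,\theta)\sim p(\cdot|s,\theta)$. Each slot $t<T$ has three steps.

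1. The controller chooses $\tau_t$ with $\Pr\{\ell_t\xi'>\tau_t\mid y^t\}=q(s_t)$. This probability is not conditioned on the codebook. If $q(s_t)\in\{0,1\}$, the threshold is placed strictly outside the range of $\ell_t\xi'$.
2. The mode is $\theta_t=\mathbf 1\{\ell_t\xi'>\tau_t\}$.
3. The encoder sends $a_t(M,s_t,\theta_t)$ through (3).

If $d=0$, take $\ell_t=0$ and draw $\tau_t\in\{-1,1\}$ from the shared randomness so that $\theta_t$ has conditional mean $q(s_t)$.

The comparisons deliver $J$ bits per slot. The difficulty is that these bits could refine directions that are already known while other directions grow. The next result excludes this.

**Proposition 5.6.** *If $d\ge1$, then $\mathsf H(M'\mid y^T)\le T(h-J)^++O(T^{4/5})$.*

**Proposition 5.7.** *Under (10), there is a decoder $\hat M$, depending on $y^T$ and the shared randomness, such that $\Pr\{\hat M\ne M\}\to0$ as $T\to\infty$, for every $s_0$.*

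*Proofs:* See the Appendix.

## VI. Leader-Follower Formation Control

Let $x$ be the longitudinal and lateral position error of a follower. Take $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with $\lambda_i>1$, and let $B$ be invertible. A transmission delivers one bit inside the leader's beam and nothing outside. With $q=p(\theta=1)$ and uniform letters, which are optimal,
$$I=q+h_2(q),\qquad I_0=q .$$

- An omnidirectional antenna needs $\nu\ge H=\log(\lambda_1\lambda_2)$.
- An antenna covering the rear half-plane, the coverage used in [1], does not sense the lateral error. Thus $H_0=\log\lambda_2$. If $\lambda_1=\lambda_2$, the optimum in (7) solves $h_2(q)=q$, and $\nu^*\approx0.647H$.
- Every sector narrower than a half-plane has $H_0=0$, so $\nu^*=H/\log3\approx0.631H$.

For $(\lambda_1,\lambda_2)=(1.1,2.5)$, the first two antennas cannot stabilize the follower even by transmitting in every slot. Every narrower sector can.

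For a bursty link, let $s\in\{G,B\}$ record whether the last packet arrived. Let a packet of $R\ge1$ bits arrive with probability $\pi_{s\theta}<1$, where $\pi_{B1}>0$. Put $\bar\pi_s=q_s\pi_{s1}+(1-q_s)\pi_{s0}$. Then $p(G)=\bar\pi_B/(1-\bar\pi_G+\bar\pi_B)$ and
$$I^*=\max_{q_G,q_B}\sum_sp(s)\big[R\bar\pi_s+h_2(\bar\pi_s)-q_sh_2(\pi_{s1})-(1-q_s)h_2(\pi_{s0})\big].$$
The first term is the payload. The rest is the information in the loss pattern.

The relative gain has no upper bound. Suppose that the output reveals the mode and that the letters pass through the same memoryless channel of capacity $\epsilon>0$ in both modes. Then $I_0^*=\epsilon$ and $I^*=1+\epsilon$.

## VII. Conclusion

For two-mode directional channels, the vehicle can serve as a second transmitter, and the least transmission frequency is (7). The scheme uses long blocks and large excursions, so it establishes a limit and is not a practical design. The exponent $\eta$ in (6) may be small. The paper does not settle the critical frequency itself, stability in expectation, smoothly tapered beams, or three or more modes.

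## References

[1] B. Hu and M. Lemmon, "Self-triggering in vehicular networked systems with state-dependent bursty fading channels," arXiv:1708.02347, 2017.

[2] S. Tatikonda and S. Mitter, "Control over noisy channels," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] A. S. Matveev and A. V. Savkin, "An analogue of Shannon information theory for detection and stabilization via noisy discrete communication channels," *SIAM J. Control Optim.*, vol. 46, 2007.

[4] N. C. Martins, M. A. Dahleh, and N. Elia, "Feedback stabilization of uncertain systems in the presence of a direct link," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[5] P. Minero, L. Coviello, and M. Franceschetti, "Stabilization over Markov feedback channels: The general case," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[6] S. Yüksel, "Characterization of information channels for asymptotic mean stationarity and stochastic stability of non-stationary/unstable linear systems," arXiv:1201.5360, 2012.

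[7] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] B. Hu and M. D. Lemmon, "Distributed switching control to achieve almost sure safety for leader-follower vehicular networked systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[10] B. Hu and T. A. Tamba, "Optimal co-design of industrial networked control systems with state-dependent correlated fading channels," arXiv:1807.07681, 2018.

[11] M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, "Sensing-limited control of noiseless linear systems under nonlinear observations," arXiv:2601.12782, 2026.

[12] M. Li et al., "How much sensing information is needed to control an unstable linear system?" arXiv:2606.31396, 2026.

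[13] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, 1963.

[14] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] A. Lalitha, A. Khina, and T. Javidi, "Causal posterior matching and its applications," arXiv:2012.03492, 2020.

[16] H. F. Grip, A. Saberi, and X. Wang, "Stabilization of multiple-input multiple-output linear systems with saturated outputs," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[17] D. Slepian and J. K. Wolf, "A coding theorem for multiple access channels with correlated sources," *Bell Syst. Tech. J.*, vol. 52, 1973.

[18] J. Chen and T. Berger, "The capacity of finite-state Markov channels with feedback," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[19] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

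[20] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[21] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[22] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

## Appendix

### A. Proof of Theorem 5.1

Use the reductions of Section V-B, and let $\Pi$ be the spectral projection onto $E$. Time is divided into frames, each with a scale $U>0$ known to both ends. Let $e$ and $e'$ be the values of $\Pi x$ at the start and the end of a frame. Call a frame *$\Gamma$-quiet* if:

- $|x-\Pi x|\le U/\Gamma$ at its start, and $|w_t|\le U/\Gamma$ throughout;
- whenever $\operatorname{dist}(Cx_t,\partial\Omega)\ge U/\Gamma$, the conditional law of $y_t$ is within $1/\Gamma$ of $W(\cdot|s_t,\mathbf 1_\Omega(Cx_t),a_t)$ in total variation.

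**Lemma A.1.** *There is $\kappa\ge\gamma$ with the following property. For every $\epsilon>0$ there are $T$, $\Gamma$, $K$ and a procedure for a frame of length $N\le2T$. It ends with a verdict, pass or fail, and its controls have no net effect on $x-\Pi x$. In a $\Gamma$-quiet frame, conditionally on the past:*

*(a) if $|e|\le U$, then with probability at least $1-\epsilon$ it passes and $|e'|\le2^{-\gamma T}U$;*

*(b) if $|e|>U$, then with probability at least $1-\epsilon$ it fails;*

*(c) always $|e'|\le2^{\kappa T}\max(|e|,U)$, and $|x_t|+|u_t|\le K\max(|e|,U)$ throughout the frame.*

*Proof.* Put $L=\lceil\sqrt T\rceil$ and $N=T+L+n+1$, and number the slots from $-1$. Choose $\mathcal Q$ so that $\frac12\mathcal Q$ contains the image under $A$ of the unit ball of $E$. Draw a shared dither $\zeta$ uniformly from $\frac12\mathcal Q$, and put $\xi=Ae/U+\zeta$. The encoder knows $\xi$. If $|e|\le U$, the density of $\xi$ is at most $2^n$ times the uniform density on $\mathcal Q$, so Proposition 5.7 still applies.

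*Queries.* Let $z_t$ be the response of (1) to the controls of this frame alone. To pose the query "$c_jA^t\xi>\tau$?", the controller uses $u_{t-1}$ and Assumption 4.1 to set
$$Cz_t=U(Rb_j+CA^t\zeta-\tau\mathbf n_j^\top),$$
where $R$ is a large constant. Since $A^{t+1}e=UA^t(\xi-\zeta)$,
$$Cx_t/U=Rb_j+\chi_t+O_T(1/\Gamma),\qquad\chi_t=CA^t\xi-\tau\mathbf n_j^\top. \tag{12}$$
The query is true exactly when $\mathbf n_j\chi_t>0$.

*Search.* Slots $0,\dots,T-1$ use the queries and letters of the ideal search, and the encoder computes the ideal mode from $\xi$. After a history that is impossible in the ideal search, take $\tau=0$. If $|e|>U$, the encoder sends a fixed letter.

*Confirmation.* In each of the next $L$ slots, draw fresh uniform $(\theta_t^*,a_t^*)$. The controller uses a threshold strictly outside the range of $c_1A^t\xi$ on $\mathcal Q$, so that the answer is $\theta_t^*$. The encoder can compute $\hat M$. It sends $a_t^*$ if $|e|\le U$ and $\hat M=M$, and a fixed letter otherwise. The frame passes if
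$$\sum_t\Big[W(y_t|s_t,\theta_t^*,a_t^*)-\operatorname*{avg}_aW(y_t|s_t,\theta_t^*,a)\Big]\ge L^{2/3}. \tag{13}$$

*Correction.* Pick $\hat\xi\in\mathcal Q$ with $\lfloor F^T\hat\xi\rfloor=\hat M$. The last $n$ controls steer $z$ to $-UA^{N-1}(\hat\xi-\zeta)$ after a pass, and to $0$ after a fail. This is possible because the reachable subspace contains $E$.

Only finitely many thresholds occur for a given $T$. This gives (c), with $\kappa$ independent of $T$, once $\Gamma$ is large. When the encoder sends a fixed letter, $a_t^*$ is independent of $y_t$ and the past. The sum in (13) is then a martingale with increments bounded by one, so it passes with probability at most $L^{-1/3}$. This proves (b).

For (a), first suppose that each mode equals the answer to its query. When $a_t^*$ is sent, the terms of (13) are functions of an ergodic finite Markov chain. Their stationary mean is an average of $\sum_y\operatorname{Var}_aW(y|s,\theta,a)$ with positive weight on every $(s,\theta)$. It is positive by Assumption 4.3. Thus, with probability tending to one as $T\to\infty$, the frame passes and $\hat M=M$. On that event
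$$|e'|\le U|A^{N-1}(\xi-\hat\xi)|+O_T(U/\Gamma)\le2^{-2\gamma T+O(L)}U+O_T(U/\Gamma).$$

Now fix $T$ large. The points $\chi_t$ lie in a bounded set. Since $\xi$ has a bounded density and there are finitely many thresholds, there is $\mu>0$ such that $|\mathbf n_j\chi_t|\ge3\mu$ for all queries, except with probability $\epsilon/3$.

The convex sets $\Omega-Rb_j$ increase with $R$ and lie in $\{\mathbf n_j\chi\ge0\}$. Their union is dense in that half-space, so they eventually contain any given compact subset of its interior. For large $R$, the ball of radius $2\mu$ about $Rb_j+\chi_t$ therefore lies inside $\Omega$ when the query is true, and outside when it is false. Finally take $\Gamma$ large. By (12) and quietness, the actual outputs can be coupled to the ideal ones with additional failure probability at most $N/\Gamma$. This proves (a). ∎

*Zooming.* Choose $\epsilon$ with $2^{-\gamma}+2^{7\kappa}\epsilon\le2^{-\gamma/2}$ and apply the lemma. Put $\Lambda=2^{\kappa T}$ and $\eta=1/T$. Choose $\rho<1$ above both $2^{-\gamma/4}$ and the spectral radius of the stable part of $A$. Let $\beta_t=\rho^t\bar x+\bar w+\sigma$. The argument below needs only $|w_t|\le\beta_t$.

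Set $U_0=\Gamma'\beta_0$ and $U_{k+1}=\max(\tilde U,\Gamma'\beta_{(k+1)N})$. Here $\tilde U=2^{-\gamma T}U_k$ after a pass and $\tilde U=\Lambda^3U_k$ after a fail. The stable component at the start of frame $k$ is $O(\beta_{kN})$. For large $\Gamma'$, every frame is therefore $\Gamma$-quiet by Assumption 4.2, and $|e_0|\le U_0$.

Define
$$V(e,U)=\begin{cases}U,&|e|\le U,\\ \Lambda^4|e|^2/U,&|e|>U.\end{cases}$$
Then $V\ge\max(|e|,U)$ and $V(e,\max(U,U'))\le\max(V(e,U),U')$.

On the event in (a), $V(e',\tilde U)=2^{-\gamma T}V(e,U)$. On the event in (b), part (c) gives $V(e',\tilde U)\le\Lambda^3|e|^2/U\le2^{-\gamma T}V(e,U)$. In all cases (c) gives $V(e',\tilde U)\le\Lambda^7V(e,U)$. Writing $V_k=V(e_k,U_k)$,
$$\mathbb EV_{k+1}^\eta\le2^{-\gamma/2}\,\mathbb EV_k^\eta+(\Gamma'\beta_{(k+1)N})^\eta .$$
Since $\beta_{(k+1)N}^\eta\ge\rho^2\beta_{kN}^\eta$ and $\rho^2>2^{-\gamma/2}$, the ratio $\mathbb EV_k^\eta/\beta_{kN}^\eta$ is bounded. Part (c) now gives (6). The remaining claims follow from Markov's inequality and the Borel–Cantelli lemma. ∎

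### B. Proofs of Theorem 5.2 and Corollary 5.3

Let $E^+$ be the spectral subspace for $|\lambda|>1$. Take $x_0=x'+x''$ with independent summands. Here $x''$ is uniform on a small ball of the unobservable part of $E^+$, and $x'$ is uniform on a small ball of a complement in $E^+$. Both hypotheses pass to this random $x_0$, by Fatou's lemma and dominated convergence.

Given $\epsilon>0$, choose $R$ with $\Pr\{|x_T|\le R\}\ge1-\epsilon$ for all $T$. The vector $x_T-A^Tx_0$ is a function of $(\omega,y^T)$. If $x_0$ is resampled independently with $(\omega,y^T)$ held fixed, the event $|x_T|\le R$ has probability at most $K2^{-TH}$. If only $x''$ is resampled, the bound is $K2^{-TH_0}$. Data processing gives
$$\mathsf I(x_0;y^T|\omega)\ge(1-\epsilon)TH-K,\qquad\mathsf I(x'';y^T,\theta^T|x',\omega)\ge(1-\epsilon)TH_0-K. \tag{14}$$

Let $\mu_t(s,\theta,a)=\Pr\{\delta_t=1,s_t=s,\theta_t=\theta,a_t=a\}$, and extend $I$ and $I_0$ to finite measures by positive homogeneity. In the chain rule for the first quantity in (14), term $t$ is at most
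$$\mathsf H(y_t|s_t,\delta_t)-\mathsf H(y_t|s_t,\delta_t,\theta_t,a_t)=I(\mu_t).$$
For the second quantity, $Cx_t$ is a function of $(x',\omega,y^t)$, so $\theta_t$ contributes nothing. The output $y_t$ contributes at most
$$\mathsf H(y_t|s_t,\delta_t,\theta_t)-\mathsf H(y_t|s_t,\delta_t,\theta_t,a_t)=I_0(\mu_t).$$

Let $\mu$ be a limit point of $T^{-1}\sum_{t<T}\mu_t$. Concavity and (14) give $H\le I(\mu)$ and $H_0\le I_0(\mu)$. The net flow into $s$ under $\mu_t$ is $\Pr\{s_{t+1}=s\}-\Pr\{s_t=s\}$, which telescopes. Hence $\mu=\nu'p$ with $p\in\mathcal P$ and $\nu'\le\nu$. This proves Theorem 5.2.

For the corollary, it remains to obtain (5) when $\nu>\nu^*$. This is immediate if $H_0>0$. If $H_0=0$, mix $p$ with a small multiple of the stationary law for uniform $(\theta,a)$. That law has $I_0>0$ by Assumption 4.3, and $I_0$ is concave. ∎

### C. Proof of Theorem 5.4

(i) Put $r_t=\bar x^{2/3}\rho^{t/2}$ and modify (8) in two ways. If $|x_t|>r_t$, use the kernel $W$ with mode $\mathbf 1_\Omega(Cx_t)$. If $|x_t|+|u_t|>r_t$, use the linearized dynamics.

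The modified system has the form (1) with $|w_t|\le Kr_t^2$. Wherever $g$ is used, $|g(x_t)-Cx_t|\le Kr_t^2$. For small $\bar x$ we have $Kr_t^2\le\rho^t\bar x$, and $W_{x_t}$ is within $1/\Gamma$ of $W$ wherever it is used. All frames are therefore quiet, and the proof of Theorem 5.1 applies with $\beta_t=\rho^t\bar x$. Markov's inequality gives
$$\sum_t\Pr\{|x_t|+|u_t|>r_t\}\le K\bar x^{\eta/3}.$$
Outside these events the modified system coincides with (8).

(ii) Choose $\epsilon>0$ with $\nu I^*+4\epsilon<H$. For a strictly positive kernel $Q(y|s)$ and a real function $\phi(s)$, put
$$\Psi(s,\theta,a)=\sum_yW(y|s,\theta,a)\Big[\log\frac{W(y|s,\theta,a)}{Q(y|s)}+\phi(\psi(s,y))-\phi(s)\Big].$$
The mean of $\Psi$ under a law $p$ is linear in $p$ and convex in $(Q,\phi)$. Its infimum over $(Q,\phi)$ is $I(p)$ if $p\in\mathcal P$, and $-\infty$ otherwise. By the minimax theorem, some $(Q,\phi)$ has $\Psi\le I^*+\epsilon$ everywhere. With $W_x$ in place of $W$, the bound $I^*+2\epsilon$ holds for small $x$.

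Let $\iota_T$ be the sum of $\log\big(W_{x_t}(y_t|s_t,\theta_t,a_t)/Q(y_t|s_t)\big)$ over the used slots $t<T$. Its terms have uniformly bounded conditional second moments. By the martingale strong law, almost surely on the event in (ii),
$$\iota_T\le(\nu I^*+3\epsilon)T\quad\text{for all large }T. \tag{15}$$

Split $\mathbb R^n=E^+\oplus E^-$ into spectral subspaces, with adapted norms. Every matrix close enough to $A$ preserves the cone $\{|v^-|\le|v^+|\}$ and expands $|v^+|$ in it. On a subspace of dimension $\dim E^+$ inside the cone, it multiplies the volume projected to $E^+$ by at least $2^{H-\epsilon}$.

Take $\mathcal O$ small and convex, and fix the controls. Consider the initial states, in a slice parallel to $E^+$, whose trajectories stay in $\mathcal O$ up to time $T$. Differences of such trajectories evolve by averages of Jacobians, which are close to $A$. So $x_0\mapsto x_T^+$ is injective on this set, with Jacobian at least $2^{(H-\epsilon)T}$ and bounded image. By Fubini's theorem, all such initial states together have volume at most $K2^{-(H-\epsilon)T}$.

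Let $x_0$ be uniform on the projection of $\mathcal O$. If the outputs are generated by $Q$, then $(\omega,y^T)$ and the controls are independent of $x_0$. Changing measure, the probability of staying in $\mathcal O$ up to time $T$ with $\iota_T\le(\nu I^*+3\epsilon)T$ is at most $K2^{(\nu I^*+4\epsilon-H)T}\to0$. Together with (15), this proves (ii). ∎

### D. Proof of Lemma 5.5

Let $c$ be the matrix with rows $c_j$. By observability, $\sum_{i\ge1}|cF_1^{-i}v|^2$ is a positive definite quadratic form. In coordinates orthonormal for it,
$$F_1^\top F_1=\mathrm{Id}+c^\top c,\qquad\log\det(\mathrm{Id}+cc^\top)=2h .$$
Take $P_0=\mathrm{Id}$ and write $\Sigma_t=F_1^tP_t(F_1^t)^\top$. Choose $j=j(t)$ to maximize $v=c_j\Sigma_tc_j^\top$, which is then positive. Scale $\ell_t$ to satisfy the first identity in (11). By the Sherman–Morrison formula, $\Sigma_{t+1}=F_1\tilde\Sigma F_1^\top$, where
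$$\tilde\Sigma=\Sigma_t-(1-2^{-2h})\,\Sigma_tc_j^\top c_j\Sigma_t/v .$$

For $\mu>0$ put $\Phi_\mu(\Sigma)=\log\det(\mathrm{Id}+\Sigma/\mu)$. The matrix determinant lemma and the inequality $\Sigma^2(\mu+\Sigma)^{-1}\succeq\Sigma-\mu$ give
$$\Phi_\mu(\tilde\Sigma)-\Phi_\mu(\Sigma_t)\le\min\{0,\ \log(2^{-2h}+\mu|c_j|^2/v)\}.$$
The matrix $\tilde\Sigma(\mu+\tilde\Sigma)^{-1}$ is dominated by both $\mathrm{Id}$ and $\Sigma_t/\mu$. By the maximality of $v$,
$$\Phi_\mu(\Sigma_{t+1})-\Phi_\mu(\tilde\Sigma)=\log\det\big(\mathrm{Id}+c\tilde\Sigma(\mu+\tilde\Sigma)^{-1}c^\top\big)\le\min\{2h,\ Kv/\mu\}.$$
Thus one step increases $\Phi_\mu$ by at most $K\min(v/\mu,\mu/v)$. The sum of this bound over $\mu=2,4,\dots,2^k$ is at most $4K$. As $\Phi_\mu$ decreases in $\mu$, it follows that $k\,\Phi_{2^k}(\Sigma_T)\le kd+4KT$. Hence $\log\|\Sigma_T\|\le k+d+4KT/k$. Take $k=\lceil\sqrt T\rceil$. ∎

### E. Proof of Proposition 5.6

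In this subsection write $\xi$ for $\xi'$ and average over the codebook. Given $(\xi,y^t)$, the output $y_t$ then has law $W_{\theta_t}(\cdot|s_t)$. Three facts follow.

- Given $y^t$, the output $y_t$ has law $\bar W(\cdot|s_t)$. So $(s_t,y_t)$ is a Markov chain.
- Given $y^t$, the past queries are at most $T$ hyperplanes in $\mathbb R^d$. So $\theta^t$ is almost surely one of at most $(T+1)^d$ patterns.
- The likelihood depends on $\xi$ only through $\theta^t$. So, given $(y^t,\theta^t)$, the point $\xi$ is uniform on a convex polytope.

The modes are far from independent, but they obey the following averaging bound.

**Lemma A.2.** *Let $f(s,\theta)$ have mean $\bar f$ under $p$. Let $t_0<t_1\le T$, and let the weights $\alpha_t\in[0,1]$ be functions of $(y^{t_0},\theta^{t_0})$. Then*
$$\mathbb E\Big|\sum_{t_0\le t<t_1}\alpha_t\big(f(s_t,\theta_t)-\bar f\big)\Big|\le K\sqrt{(t_1-t_0)\log(T+1)} .$$

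*Proof.* Distinct probability vectors are linearly independent. By (9), there is $\tilde f(s,y)$ with $\sum_yW_\theta(y|s)\tilde f(s,y)=f(s,\theta)$ for every mode that can occur at $s$. Replacing $f(s_t,\theta_t)$ by $\tilde f(s_t,y_t)$ changes the sum by a martingale with bounded increments.

By Assumption 4.3, the chain $(s_t,y_t)$ forgets its initial state geometrically fast. The stationary mean of $\tilde f$ is $\bar f$. For fixed weights and given $y^{t_0}$, the Doob martingale of $\sum\alpha_t(\tilde f(s_t,y_t)-\bar f)$ therefore has bounded initial value and bounded increments. Apply Azuma's inequality and a union bound over the at most $(T+1)^d$ weight vectors. ∎

*A fictitious Gaussian sensor.* For $0<r\le1$, to be chosen below, put
$$G_{-1}=\xi+rP_0^{1/2}Z_{-1},\qquad G_t=\ell_t\xi+rZ_t,$$
with independent standard Gaussian noises. Write $G^t=(G_{-1},\dots,G_{t-1})$. The weighted least-squares estimate $\tilde\xi_t$ based on $G^t$ has error $\mathcal N(0,r^2P_t)$, independent of $(\xi,y^T)$.

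Cut $[0,T)$ into blocks of length $L=\lceil\sqrt T\rceil$, the last possibly shorter. For $t$ in the block starting at $t_0$, let $\Delta_t$ be the length of the range of $\ell_t$ on the polytope given by $(y^{t_0},\theta^{t_0})$. Call the slot $t$

- *narrow* if $\Delta_t\le r/T$,
- *wide* if $\Delta_t\ge rT^3|\mathcal Y|^L$,
- *intermediate* otherwise.

The $\Delta_t$ do not depend on $r$. Each slot is intermediate only for $\log(1/r)$ in an interval of length $O(L)$. Averaging over $\log(1/r)\in[0,T^{3/4}]$, we can fix $r$ in this range so that the expected number of intermediate slots is $O(T^{3/4})$.

Reveal $G_{-1}$ first. Then reveal $G_t$ and $y_t$ slot by slot, and the modes at the end of each block. In the chain rule for the information about $\xi$, the term for $G_{-1}$ is $O(T^{3/4})$. The modes contribute at most $d\log(T+1)$ per block. Each remaining term is at most the expected divergence of the true conditional law from any law computable from the data revealed so far.

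*The term for $G_t$.* Comparison with $\mathcal N(\ell_t\tilde\xi_t,2^{2h}r^2)$ gives conditional expectation $h$ given $(\xi,y^T)$, by (11). In a narrow slot, compare instead with a Gaussian of variance $r^2$ centered in the range of $\ell_t$ on the polytope. This gives $O(T^{-2})$.

*The term for $y_t$.* Comparison with $\bar W$ gives
$$f(s_t,\theta_t):=\mathsf D\big(W_{\theta_t}(\cdot|s_t)\,\|\,\bar W(\cdot|s_t)\big).$$
Set $f=0$ at modes that cannot occur. Then $f$ is finite and $\bar f=J$.

In a wide slot, put $\hat\theta=\mathbf 1\{G_t>\tau_t\}$ and compare instead with $(1-1/T)W_{\hat\theta}+\bar W/T$. The divergence is $O(1/T)$ if $\hat\theta=\theta_t$, and it is always $O(\log T)$. Given $(y^{t_0},\theta^{t_0})$, the density of $\ell_t\xi$ is at most $d/\Delta_t$. This is because the polytope contains the cones joining any section to the points that minimize and maximize $\ell_t$. Moreover, $\tau_t$ has at most $|\mathcal Y|^L$ possible values. Hence
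$$\Pr\{\hat\theta\ne\theta_t\mid y^{t_0},\theta^{t_0}\}\le\Pr\{|Z_t|>T\}+|\mathcal Y|^L\,\frac{2rTd}{\Delta_t}=O(T^{-2}).$$
So a wide slot contributes $O(1/T)$.

*Summation.* These estimates give
$$\mathsf I(\xi;G^T,y^T)\le\mathbb E\sum_{t<T}\big[h\,\mathbf 1\{t\text{ not narrow}\}+f(s_t,\theta_t)\mathbf 1\{t\text{ not wide}\}\big]+O(T^{3/4}).$$
Lemma A.2, applied in each block, replaces $f$ by $J$ at a total cost $O(T^{3/4}\sqrt{\log T})$. Unless $t$ is intermediate, exactly one indicator equals one. Therefore
$$\mathsf I(\xi;G^T,y^T)\le T\max(h,J)+O(T^{4/5}).$$
Also $\mathsf I(\xi;y^T)=\mathbb E\sum_tf(s_t,\theta_t)=TJ+O(T^{4/5})$. Subtracting,
$$\mathsf I(\xi;G^T\mid y^T)\le T(h-J)^++O(T^{4/5}).$$

Finally, (11) shows that the integer vector $M'-\lfloor F_1^T\tilde\xi_T\rfloor$ has second moment at most $2^{O(\sqrt T)}$. Hence $\mathsf H(M'|G^T)=O(\sqrt T)$. The result follows from
$$\mathsf H(M'|y^T)\le\mathsf I(\xi;G^T|y^T)+\mathsf H(M'|G^T).\qquad∎$$

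### F. Proof of Proposition 5.7

By (10), choose $\epsilon>0$ so that $R:=h_0+(h-J)^++\epsilon$ satisfies $R+\epsilon<I_0(p)$. First let $d\ge1$.

*A list for $M'$.* Put $X=-\log\Pr(M'|y^T)\ge0$. Lemma A.2 and the martingale law of large numbers give
$$\frac1T\log\frac{\Pr(y^T|\xi')}{\Pr(y^T)}\to J\quad\text{in probability}.$$
The ratio $\Pr(y^T|M')/\Pr(y^T|\xi')$ has mean at most one, and $\Pr(M')\le K2^{-Th}$. By Bayes' rule, $X/T\ge(h-J)^+-o(1)$ with probability tending to one. Proposition 5.6 bounds $\mathbb EX/T$ by the same limit. Hence $X/T\to(h-J)^+$ in probability. With probability tending to one, $M'$ therefore lies among the at most $2^{T((h-J)^++\epsilon)}$ values whose posterior probability is at least the reciprocal of that number.

*A list for $M$.* Suppose $\xi,\tilde\xi\in\mathcal Q$ share the same $M'$, and write $F^T(\xi-\tilde\xi)=(v',v'')$. Then $v'$ is bounded. The powers $F^{-T}$ are bounded, so
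$$(0,F_0^{-T}v'')=\xi-\tilde\xi-F^{-T}(v',0)$$
is bounded. Thus $v''$ lies in the image of a fixed ball under $F_0^T$. Any translate of this image meets at most $K2^{Th_0}$ unit cubes. This gives a list $\mathcal L(y^T)$ of at most $K2^{TR}$ values, which contains $M$ with probability tending to one.

*Decoding.* Accept $k\in\mathcal L(y^T)$ if one of the at most $(T+1)^d$ mode patterns $\vartheta^T$ compatible with $y^T$ satisfies
$$\prod_{t<T}\frac{W(y_t\mid s_t,\vartheta_t,a_t(k,s_t,\vartheta_t))}{W_{\vartheta_t}(y_t\mid s_t)}\ge2^{T(R+\epsilon)}. \tag{16}$$
Output the accepted value if it is unique, and any possible value of $M$ otherwise.

For the true pair $(M,\theta^T)$, the logarithms of the factors are bounded. Their conditional means are the values of $\mathsf I(a;y|s,\theta)$ at $(s_t,\theta_t)$. By Lemma A.2, their average tends in probability to $I_0(p)$. So $M$ is accepted with probability tending to one.

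Given $(\xi,y^T)$, the letters with index $k\ne M$ retain their prior law. The product in (16) then has mean one for each pattern. By Markov's inequality, some wrong $k$ is accepted with probability at most $K(T+1)^d2^{-\epsilon T}\to0$.

If $d=0$, the decoder knows the modes and $M$ has at most $K2^{Th_0}$ values. The same decoding argument applies, with the ergodic theorem for finite Markov chains in place of Lemma A.2. ∎
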